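\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\title{\textbf{Functional Difference-in-Differences with Bounded Trend Gaps: Minimax Rates and the Ultra-dense Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We estimate a treatment-effect curve from a two-period panel of $n$ independent units whose $\beta$-H\"older curves are read with noise at $m\geq3$ uniformly random or equally spaced times. Parallel trends is replaced by a bound: between any two subpopulations defined by treatment group and latent baseline curve, the gap in untreated mean trends is at most $\lambda$ times the gap in mean baseline curves. Under this bound and overlap, the effect on the treated is point identified. We determine its minimax supremum-norm risk, up to constants, for all $n$, $m$ and bounded $\lambda$, without rank conditions, eigenvalue conditions or a propensity model. For fixed $\lambda>0$ and random times, the rate is
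\[
n^{-1/2}+(nm)^{-\beta/(4\beta+1)}+\{\log n/(nm^2)\}^{\beta/(4\beta+2)},
\]
and a linear program attains it. The root-$n$ rate is then attainable exactly when $m\gtrsim n^{1+1/(2\beta)}$, the density at which a single curve can be recovered pointwise to accuracy $n^{-1/2}$. The threshold is unchanged when trends may depend on covariates and nonlinear Lipschitz features satisfying an entropy condition. Above it, we obtain a uniform Gaussian limit and, when its variance is positive, valid simultaneous bands.
\end{abstract}

\section{Introduction}\label{sec:intro}
Households that volunteer for a dynamic electricity tariff may differ from other households in the shape of their daily demand. A colder season then changes the two groups' mean profiles by different amounts, and difference-in-differences (DiD) attributes the difference to the tariff. The baseline curve can carry the information needed to correct this bias, but it is seen only through noisy readings. This paper determines how many readings the correction requires.

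Parallel trends restricts selection into treatment and the dynamics of untreated outcomes \citep{ghanem}. Bounds on its violation generally give partial identification \citep{manski,rambachan}. Adjustment for lagged outcomes \citep{ding} and synthetic controls \citep{abadie} give point estimates under other assumptions. When selection depends on latent characteristics, \citet{arkhangelsky} analyze balancing with a growing number of baseline measurements, and \citet{imbens} treat short panels with finitely many factors. A baseline curve can have infinitely many factors of arbitrarily small variance, and with random observation times no two units share a measurement.

Recent work extends DiD to curves under parallel trends. \citet{nie} obtain efficient-score inference under \emph{ultra-dense} observation, in which every curve is reconstructed with error $o_p(n^{-1/2})$. \citet{heinrichs} treat several periods and use averaging across units to control smoothing error. Such averaging makes a $\beta$-smooth mean estimable at the root-$n$ rate from about $n^{1/(2\beta)}$ readings per curve \citep{cai}, with an additional logarithm in supremum norm \citep{li,berger,chang}. For functional linear regression, \citet{yan} determine minimax prediction rates at all sampling densities under spectral and slope-smoothness conditions. These results suggest that root-$n$ accuracy for individual curves is more than population inference needs. We show that it becomes necessary once trends may depend on the baseline curve in an unknown bounded way.

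Our assumption is that subpopulations with similar mean baseline curves have similar untreated trends, with Lipschitz constant $\lambda$ in supremum norm. The case $\lambda=0$ is parallel trends for all subpopulations defined by group and baseline. Positive values allow unknown rescaling, unknown time warping and interactive fixed effects. Selection may depend arbitrarily on the latent baseline curve, subject to overlap.

For $\beta$-H\"older curves and independent sub-Gaussian errors, Theorem~\ref{thm:rate} gives matching upper and lower risk bounds, including logarithms and the dependence on $\lambda$. It covers uniformly random times and a regular grid. With random times, three readings per curve suffice for consistency. Theorem~\ref{thm:threshold} shows that any fixed $\lambda>0$ raises the root-$n$ threshold from $n^{1/(2\beta)}\log n$ to $n^{1+1/(2\beta)}$, and that nonlinear features and covariates with finite entropy integral raise it no further. Theorems~\ref{thm:clt} and~\ref{thm:band} provide inference above this threshold.

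The model and estimators appear in Section~\ref{sec:method}, the theory in Sections~\ref{sec:theory}--\ref{sec:bands}, and limitations in Section~\ref{sec:discussion}. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}
\subsection{Setup and Notation}
A unit has group indicator $D$, optional covariates $X$, baseline curve $Y_0$, and potential post-period curves $Y_1^0,Y_1^1$. The curves are continuous on $[0,1]$ and bounded by $L$. Write $Y_1$ for the realized post-period curve, $\Delta Y=Y_1-Y_0$, and $\Delta^0=Y_1^0-Y_0$. For units $i=1,\ldots,n$ we observe $D_i$, $X_i$ and the pairs $(t_{iTj},Z_{iTj})$, where
\[
Z_{iTj}=Y_{iT}(t_{iTj})+\varepsilon_{iTj},\qquad T=0,1,\quad j=1,\ldots,m.
\]
In the \emph{random design} the times are independent and uniform on $[0,1]$. In the \emph{grid design}, $t_{iTj}=(j-1/2)/m$.

For $\beta>0$ and $r=\lceil\beta\rceil-1$, the H\"older ball $\cH^\beta(L)$ consists of the functions with
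\[
\sum_{j=0}^r\|f^{(j)}\|_\infty+\sup_{s\neq t}\frac{|f^{(r)}(s)-f^{(r)}(t)|}{|s-t|^{\beta-r}}\leq L.
\]
Put $\kappa=2+1/\beta$, so that $m^{-1/\kappa}$ is the minimax rate for estimating one such curve at a point \citep{tsybakov}. We write $P_nv=n^{-1}\sum_iv_i$, $\|v\|_n^2=P_nv^2$ and $\wh p=P_nD$, and use $|\cdot|_1,|\cdot|_\infty$ for vector norms.

\subsection{Target Estimand}
We estimate the functional average treatment effect on the treated,
\[
\tau_0=\E(Y_1^1-Y_1^0\mid D=1).
\]
Individual effects may depend arbitrarily on all other unit-level variables. Error is measured in supremum norm, the loss relevant to simultaneous bands.

\subsection{Identification}
Let $\cG$ be a set of bounded measurable functions $g(X,y)$, $|y|\leq L$. We require that $\cG$ be compact in supremum norm, contain the functions $1$ and $y$, and consist of functions that are $1$-Lipschitz in $y$. The baseline features are
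\[
F(g,s)=g\{X,Y_0(s)\},\qquad (g,s)\in\cJ=\cG\times[0,1].
\]
The \emph{linear model} has no covariates and $\cG=\{1,y\}$; its features are a constant and the baseline curve. Let $\pi_0=P(D=1\mid X,Y_0)$, $\omega=\pi_0/(1-\pi_0)$ and $p_0=P(D=1)$.

\begin{assumption}[Identification]\label{ass:id}
For constants $c_0\in(0,1/2)$ and $\lambda\geq0$:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \textit{Consistency and no anticipation.} $Y_1=Y_1^D$, the baseline curve is unaffected by treatment, and units do not interfere.
\item \textit{Overlap.} $c_0\leq\pi_0\leq1-c_0$ almost surely.
\item \textit{Bounded trend gaps.} For every bounded $v=v(D,X,Y_0)$ with $\E v=0$,
\[
\|\E(v\Delta^0)\|_\infty\leq\lambda\,\|\E(vF)\|_\infty.
\]
\end{enumerate}
\end{assumption}

Up to scale, $v$ is the difference between the densities of two subpopulations. In the linear model, (A3) therefore bounds the gap in their untreated trends by $\lambda$ times the gap in their mean baseline curves. Imposing the bound on all such comparisons is what gives point identification.

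\begin{proposition}[Representation and identification]\label{prop:id}
Condition (A3) holds if and only if, for each $t$, there are a constant $a_t$ and a signed measure $\nu_t$ on $\cJ$ of total variation at most $\lambda$ such that
\begin{equation}\label{eq:rep}
\mu(t):=\E\{\Delta^0(t)\mid D,X,Y_0\}=a_t+\int F\,d\nu_t\quad\text{almost surely}.
\end{equation}
Under Assumption~\ref{ass:id}, every square-integrable $w(X,Y_0)$ with $\E[\{D-(1-D)w\}F]=0$ satisfies
\[
\tau_0=p_0^{-1}\E[\{D-(1-D)w\}\Delta Y],
\]
and $w=\omega$ is one such weight.
\end{proposition}

For example, the linear model contains
\[
\E\{Y_1^0(t)\mid D,Y_0\}=a(t)+b(t)Y_0\{\varphi(t)\}
\]
for any unknown time warp $\varphi$, with $\lambda=1+\|b\|_\infty$. For some finite $\lambda$, it also contains every factor model with finitely many linearly independent baseline factors and selection on the loadings, because the loadings are then bounded linear functionals of $Y_0$. Larger classes $\cG$ allow nonlinear transformations of the curve and covariate-specific trends.

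By \eqref{eq:rep}, (A3) includes mean unconfoundedness given the \emph{latent} baseline. Transitory shocks that are independent across readings belong to $\varepsilon_{iTj}$, whereas a shock shared by a unit's baseline readings belongs to $Y_0$. For $\lambda>0$, (A3) neither implies nor is implied by parallel trends between the two treatment groups alone.

\subsection{Curve Estimates}\label{sec:curves}
If $m>n^\kappa$, keep every $\lfloor m/n^\kappa\rfloor$th reading and redefine $m$. This changes no risk bound below by more than a constant factor. Split the reading indices into blocks $I_1,I_2,I_3$ by their residues modulo three, and let $I_0$ contain all indices.

For a width $b$ with $1/b\in\mathbb N$, consider piecewise polynomials of degree less than $\beta$ on $1/b$ equal bins. Let $K_b$ be the kernel of the $L^2[0,1]$ projection onto this space, and let $\cS_b$ contain $\lceil\beta\rceil$ equally spaced interior points of each bin. In the random design, put
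\[
\wh Y_{iT}^{I,b}(s)=|I|^{-1}\sum_{j\in I}Z_{iTj}K_b(s,t_{iTj}).
\]
In the grid design, $\wh Y_{iT}^{I,b}$ is the binwise least-squares fit to the readings in $I$; we use it only when $mb$ exceeds a sufficiently large constant. The random-design estimate has small bias even when most bins are empty, although its variance is then large.

\subsection{Split-reading Balancing Estimator}\label{sec:est}
For the linear model, define
\begin{equation}\label{eq:rate}
\rho_{n,m}(\lambda)=\frac1{\sqrt n}+\Bigl(\frac{\log n}{nm}\Bigr)^{1/\kappa}
+\Bigl(\frac{\lambda^\kappa}{nm}\Bigr)^{1/(\kappa+2)}
+\Bigl(\frac{\lambda^\kappa\log n}{nm^2}\Bigr)^{1/(2\kappa)}.
\end{equation}
Let $\rho=\rho_{n,m}(\lambda)$ in the random design. In the grid design let $\rho=\rho_{n,m}(\lambda)+C_1m^{-\beta}$, with $C_1$ large enough for the fits below to be admissible. Set
\[
1/h=\max\{1,\lceil(\lambda/\rho)^{1/\beta}\rceil\},\qquad 1/\ell=\lceil\rho^{-1/\beta}\rceil,\qquad x=h^\beta.
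\]
Form two noisy copies of the baseline features,
\[
A_i=\bigl(1,\{\wh Y_{i0}^{I_1,h}(s)\}_{s\in\cS_h}\bigr),\qquad
B_i=\bigl(1,\{\wh Y_{i0}^{I_2,h}(s)\}_{s\in\cS_h}\bigr).
\]
Control weights are linear in the first copy and are chosen to balance the second. With $k_{\theta,i}=D_i-(1-D_i)\theta^\top A_i$, solve the linear program
\begin{equation}\label{eq:lp}
\wh\theta\in\mathop{\mathrm{argmin}}_{|\theta|_1\leq1/x}\ |P_n(k_\theta B)|_\infty.
\end{equation}
Recenter the weights and apply them to the unused readings:
\begin{equation}\label{eq:tauhat}
\wh k_i=k_{\wh\theta,i}-(1-D_i)\frac{P_nk_{\wh\theta}}{1-\wh p},\qquad
\wh\tau=\frac1{\wh p}P_n\bigl\{\wh k\,(\wh Y_1^{I_0,\ell}-\wh Y_0^{I_3,\ell})\bigr\}.
\end{equation}
All effect estimates are truncated to $[-3L,3L]$ and set to zero if a group is empty. We also set $\wh\tau=0$ if $\rho>1$.

Pairing distinct noisy measurements to remove error bias is classical \citep{griliches,yao}. Programs resembling \eqref{eq:lp} are used for noisy regressors by \citet{rosenbaum} and for Riesz representers by \citet{chernozhukov}. Here the weights need not be sparse, and the odds $\omega$ need not be linear.

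\subsection{Ultra-dense Observation}\label{sec:dense}
For general $\cG$, let $\wh Y_{iT}$ be $\wh Y_{iT}^{I_0,b}$ truncated to $[-L,L]$, with $1/b=\lceil m^{1/(2\beta+1)}\rceil$. Put $\wh F_i(g,s)=g\{X_i,\wh Y_{i0}(s)\}$, and let $\wt w$ minimize
\[
Q(w)=n\,\bigl\|P_n[\{D-(1-D)w\}\wh F]\bigr\|_\infty^2+\|(1-D)w\|_n^2
\]
over the control weights $w_i$. Define
\begin{equation}\label{eq:tautilde}
\wt k=D-(1-D)\wt w,\qquad \wt\tau=P_n\{\wt k(\wh Y_1-\wh Y_0)\}/\wh p.
\end{equation}
This is minimax linear balancing \citep{hmz,kallus,hw} applied to reconstructed curves.

\section{Asymptotic Theory}\label{sec:theory}
\subsection{Assumptions}
\begin{assumption}[Sampling and smoothness]\label{ass:sampling}
The units are i.i.d., and $Y_0,Y_1^0,Y_1^1\in\cH^\beta(L)$ almost surely. The design is random or a grid. The times, errors and units are mutually independent, and the errors are i.i.d.\ with $\E e^{s\varepsilon}\leq e^{\sigma^2s^2/2}$ for all $s$, where $\sigma>0$.
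\end{assumption}

\begin{assumption}[Feature entropy]\label{ass:entropy}
The supremum-norm covering numbers of $\cG$ satisfy $\int_0^1\sqrt{\log N(u,\cG)}\,du<\infty$.
\end{assumption}

Assumption~\ref{ass:entropy} is trivial in the linear model. It also holds for all uniformly bounded $1$-Lipschitz functions of $y$, together with a H\"older ball of functions of $X\in[0,1]^d$ of smoothness greater than $d/2$.

Define the minimax risk
\[
R^{\cG}_{n,m}(\lambda)=\inf_{\check\tau}\sup_P\E_P\|\check\tau-\tau_0\|_\infty,
\]
where the supremum is over all laws satisfying Assumptions~\ref{ass:id}--\ref{ass:sampling}. Write $R_{n,m}(\lambda)$ for the linear model. Fix $\bar\lambda<\infty$. Constants in $\lesssim$ and $\asymp$ depend only on $(\beta,L,\sigma,c_0,\bar\lambda,\cG)$.

\subsection{Minimax Rate}
\begin{theorem}[Minimax risk at every sampling density]\label{thm:rate}
In the linear model, for all $n\geq2$, $m\geq3$ and $0\leq\lambda\leq\bar\lambda$,
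\[
R_{n,m}(\lambda)\asymp
\begin{cases}
\rho_{n,m}(\lambda)&\text{in the random design},\\
\rho_{n,m}(\lambda)+m^{-\beta}&\text{in the grid design}.
\end{cases}
\]
The estimator \eqref{eq:tauhat} attains these rates.
\end{theorem}

At $\lambda=0$ these are the known rates for a mean function \citep{li,berger,chang}. The last two terms of \eqref{eq:rate} are the cost of correcting nonparallel trends. Up to constants, $\rho_{n,m}(\lambda)$ solves
\begin{equation}\label{eq:product}
n\rho^2=\Bigl\{1+\frac{(\lambda/\rho)^\kappa}{m}\Bigr\}\Bigl\{1+\frac{\log n}{m\rho^{1/\beta}}\Bigr\}.
\end{equation}
To interpret this equation, consider a baseline feature of width $h$ and height $h^\beta$. It can create bias $\lambda h^\beta$, so accuracy $\rho$ requires balancing features down to $h^\beta=\rho/\lambda$. Each unit reveals such a feature with signal-to-noise ratio $mh^{2\beta+1}$, and the first factor is the resulting inflation in the variance of the weights. The second factor is the cost of smoothing the outcome. For fixed $\lambda>0$, the random design has three regimes:
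\begin{center}
\begin{tabular}{lll}
\toprule
Regime & Readings per curve & Minimax risk\\
\midrule
Sparse & $m\lesssim m_1:=n^{1/(4\beta)}(\log n)^{1+1/(4\beta)}$ & $\{\log n/(nm^2)\}^{\beta/(4\beta+2)}$\\
Dense & $m_1\lesssim m\lesssim n^{1+1/(2\beta)}$ & $(nm)^{-\beta/(4\beta+1)}$\\
Ultra-dense & $m\gtrsim n^{1+1/(2\beta)}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
Within each lower-bound construction, all hypotheses share the law of $(D,Y_0)$ and the error law. Knowing the propensity score, the baseline covariance and the noise distribution therefore does not improve the worst-case rate.

\subsection{Root-$n$ Threshold}
\begin{theorem}[Exact sampling threshold]\label{thm:threshold}
Let $m=m_n\geq3$ and $n\to\infty$, in either design.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item In the linear model with $\lambda_n\leq\bar\lambda$, $R_{n,m}(\lambda_n)=O(n^{-1/2})$ if and only if
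\[
n^{1/(2\beta)}\log n+(\lambda_n\sqrt n)^{2+1/\beta}=O(m).
\]
\item For any fixed $\lambda>0$ and any $\cG$ satisfying Assumption~\ref{ass:entropy}, $R^{\cG}_{n,m}(\lambda)=O(n^{-1/2})$ if and only if $n^{1+1/(2\beta)}=O(m)$. In that case \eqref{eq:tautilde} attains the rate.
\end{enumerate}
\end{theorem}

The condition in (ii) is $\sqrt n\,m^{-1/\kappa}=O(1)$: one unit's readings must determine its curve at a point as accurately as the whole sample determines the effect. This is a pointwise form of the curve-accuracy requirement of \citet{nie}, and no pooling across units can avoid it. For $\beta=2$, the threshold is $n^{1/4}\log n$ at $\lambda=0$ and $n^{5/4}$ at every fixed $\lambda>0$.

\subsection{Continuous-domain Convergence}
Let $w^*$ be the projection of $\omega$ onto the closed linear span of the features in $L^2\{P(\cdot\mid D=0)\}$. Put
\[
k^*=D-(1-D)w^*,\qquad e=\Delta Y-\mu-D\tau_0,\qquad \phi=k^*e/p_0.
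\]
\begin{theorem}[Uniform Gaussian limit]\label{thm:clt}
Fix a law satisfying Assumptions~\ref{ass:id}--\ref{ass:entropy}, and let $m/n^{1+1/(2\beta)}\to\infty$. Then
\[
\|\sqrt n(\wt\tau-\tau_0)-\sqrt nP_n\phi\|_\infty=o_p(1),
\]
and $\sqrt nP_n\phi$ converges weakly in $C[0,1]$ to a centered Gaussian process with covariance $\E\{\phi(s)\phi(t)\}$.
\end{theorem}

When $w^*=\omega$, $\phi$ is the influence function of \citet{nie} with the whole baseline curve included among the covariates. The theorem assumes no convergence rates for nuisance estimates. Convergence of balancing weights to a projected representer follows the approach of \citet{hw}.

\section{Inference and Confidence Bands}\label{sec:bands}
\subsection{Estimated Influence Contributions}
For each $t\in\{0,1/n,\ldots,1\}$, let $\wh\nu_t$ minimize
\[
P_n\Bigl[(1-D)\Bigl\{\wh Y_1(t)-\wh Y_0(t)-\int\wh F\,d\nu\Bigr\}^2\Bigr]
\]
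to within $1/n$ over signed measures of total variation at most $\log n$. Let $\wh e_i$ be an element of $\cH^\beta(6L)$ closest, in least squares on this grid, to
\[
\wh Y_{i1}(t)-\wh Y_{i0}(t)-\int\wh F_i\,d\wh\nu_t-D_i\wt\tau(t).
\]
Set $\wh\phi_i=\wt k_i\wh e_i/\wh p$ and $\wh\sigma_\phi^2(t)=P_n\wh\phi(t)^2$.

\subsection{Simultaneous Confidence Bands}
For independent standard normal multipliers $N_i$, let $\wh q_{1-\alpha}$ be the conditional $(1-\alpha)$ quantile of $\sup_t|\sqrt nP_n\{N\wh\phi(t)\}|/\wh\sigma_\phi(t)$.

\begin{theorem}[Band validity]\label{thm:band}
Under the conditions of Theorem~\ref{thm:clt}, if $\inf_t\E\phi(t)^2>0$ and $0<\alpha<1$, then
\[
P\bigl\{|\wt\tau(t)-\tau_0(t)|\leq\wh q_{1-\alpha}\wh\sigma_\phi(t)/\sqrt n\text{ for all }t\in[0,1]\bigr\}\longrightarrow1-\alpha.
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}
Under bounded trend gaps and overlap, a single baseline period is enough to correct nonparallel trends. In the linear model with random times, the correction is consistent from three readings per curve, at the square root of the rate available when $\lambda=0$. For fixed $\lambda>0$, root-$n$ accuracy is available exactly when individual curves can be recovered pointwise at that rate.

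The results require independent units, independent errors and one of the two stated designs. The estimators use $\beta$ and $L$, and \eqref{eq:tauhat} also uses $\lambda$. For nonlinear features we have found the root-$n$ threshold but not the rate below it. We do not claim that $\phi$ is efficient in the restricted model \eqref{eq:rep}, and we report no numerical experiments. Adaptive tuning and bands with asymptotically exact coverage below the threshold are not addressed.

\appendix
\section*{Appendix: Proofs}
Put $\Lambda=\log n$ and $\gamma=\min(\beta,1)$. An event holds \emph{with high probability} if its complement has probability at most $C/n$. In particular, $c_0/2\leq\wh p\leq1-c_0/2$ with high probability. Because the estimators are truncated, such complements contribute $O(1/n)$ to the risk. Let $\cA$ be generated by all $(D_i,X_i,Y_{i0})$ and all baseline readings.

We use two standard facts. Let $G_i$ be independent centered random functions on a compact metric space with metric $d$ and finite entropy integral. Suppose $|G_i(s)|\leq a_i$ and $|G_i(s)-G_i(s')|\leq a_id(s,s')$ for random variables $a_i$. Symmetrization and Dudley's bound \citep[Sections~2.2--2.3]{vw} give
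\begin{equation}\label{eq:max}
\E\|P_nG\|_\infty\lesssim n^{-1/2}\E\|a\|_n.
\end{equation}
If the pairs $(G_i,a_i)$ are i.i.d.\ and $\E a_i^2<\infty$, then $\sqrt nP_nG$ has a Gaussian limit in the space of continuous functions \citep{jain}. We apply these facts to $[0,1]$ with metric $|s-s'|^\gamma$, to $\cJ$ with metric $\|g-g'\|_\infty+|s-s'|^\gamma$, and to products of these spaces.

\subsection*{Identification and error decomposition}
\begin{proof}[Proof of Proposition~\ref{prop:id}]
Fix $t$. Under (A3), the map $\E(vF)\mapsto\E\{v\Delta^0(t)\}$ is a well-defined linear functional of norm at most $\lambda$ on a subspace of $C(\cJ)$. The Hahn--Banach and Riesz theorems represent it by a measure $\nu_t$ of total variation at most $\lambda$. Then $\Delta^0(t)-\int F\,d\nu_t$ is orthogonal to every bounded centered $v(D,X,Y_0)$, so its conditional mean is constant. This proves \eqref{eq:rep}, and the converse is immediate.

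Since $\E\{(1-D)e\mid D,X,Y_0\}=0$ and $\E(De)=0$, the contrast $k=D-(1-D)w$ satisfies $\E(k\Delta Y)=\E(k\mu)+p_0\tau_0$. The features include a constant, so $\E(kF)=0$ implies $\E(k\mu)=0$. Finally, $k^\omega:=D-(1-D)\omega$ has conditional mean zero given $(X,Y_0)$.
\end{proof}

H\"older balls are closed and convex, so $\mu\in\cH^\beta(2L)$ and $e\in\cH^\beta(6L)$. The constants $a_t$ are uniformly bounded. Applying \eqref{eq:rep} at rational $t$ shows that, almost surely, for all $k\in\mathbb R^n$,
\begin{equation}\label{eq:gap}
\|P_nk\mu\|_\infty\leq C|P_nk|+\lambda\|P_nkF\|_\infty.
\end{equation}
Before truncation, both estimators have the form $\check\tau=P_n(k\,\wh{\Delta Y})/\wh p$, where $k$ is $\cA$-measurable and equals one on treated units. Thus
\begin{equation}\label{eq:decomp}
\wh p(\check\tau-\tau_0)=P_nDe+P_n(1-D)ke+P_nk\mu+P_nk(\wh{\Delta Y}-\Delta Y).
\end{equation}
Given $\cA$, the curves $(1-D_i)e_i$ are independent and centered. By \eqref{eq:max}, for any $\cA$-measurable $k$,
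\begin{equation}\label{eq:resid}
\E\|P_nDe\|_\infty\lesssim n^{-1/2},\qquad
\E\{\|P_n(1-D)ke\|_\infty\mid\cA\}\lesssim n^{-1/2}\|k\|_n.
\end{equation}

\subsection*{Curve estimates and reading noise}
Write $\wh Y_{iT}^{I,b}=\Pi Y_{iT}+\zeta_i$, where $\Pi Y_{iT}$ is the conditional mean given the units and $\Pi=\Pi^{I,b}$ is a deterministic linear operator. In both designs, the estimate at $s$ weights only readings in the bin of $s$, with weights of modulus at most $C/(mb)$. For the grid this holds because the normalized Gram matrix of the rescaled Legendre basis tends to the identity as $mb\to\infty$. The operator $\Pi$ reproduces polynomials of degree less than $\beta$ on each bin. Taylor's theorem therefore gives
\begin{equation}\label{eq:Pi}
\|\Pi f\|_\infty\lesssim\|f\|_\infty,\qquad \|f-\Pi f\|_\infty\lesssim b^\beta\quad\text{for }f\in\cH^\beta(L).
\end{equation}
By Lagrange interpolation, each value of a piecewise polynomial is a combination of its values on $\cS_b$ with coefficients of bounded absolute sum.

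\begin{lemma}[Reading noise]\label{lem:noise}
Suppose $1/b\leq n^{O(1)}$ and $nmb\gtrsim\Lambda^3$. Take any list of $n^{O(1)}$ vectors $v\in\mathbb R^n$ determined by the units and by readings not used in $\zeta$. With high probability, for all listed $v$ and all $s$,
\begin{gather}
|P_nv\zeta(s)|\lesssim\|v\|_n\sqrt{\frac{\Lambda}{nmb}}+|v|_\infty\frac{\Lambda}{nmb},\label{eq:bern}\\
\max_i|\zeta_i(s)|\lesssim M_b:=\sqrt{\frac\Lambda{mb}}+\frac\Lambda{mb},\qquad
\|\zeta(s)\|_n^2\lesssim\frac1{mb}.\label{eq:size}
\end{gather}
In the grid design the last term of \eqref{eq:bern} can be omitted.
\end{lemma}
\begin{proof}
It suffices to consider $s\in\cS_b$. Condition on the units and the other readings. In the random design, $\E|Z_{iTj}K_b(s,t_{iTj})|^p\leq p!\,C^pb^{1-p}$ for integers $p\geq2$, and $|I|\asymp m$. Bernstein's inequality at level $e^{-C\Lambda}$ and a union bound give \eqref{eq:bern}. In the grid design, $P_nv\zeta(s)$ is sub-Gaussian with variance proxy $C\|v\|_n^2/(nmb)$.

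Taking $v$ to be $n$ times a coordinate vector gives the first part of \eqref{eq:size}. The variables $\min\{\zeta_i(s)^2,CM_b^2\}$ are independent with means at most $C/(mb)$. Bernstein's inequality bounds their average by $C\{1/(mb)+M_b^2\Lambda/n\}\lesssim1/(mb)$, which proves the second part.
\end{proof}

\subsection*{Balance of the latent curves}
Consider the linear model with $\rho\leq1$, and define
\[
\delta=\frac1{\sqrt{nmh}}+\frac{\sqrt{\Lambda/n}}{mh},\qquad W=1+\frac1{x\sqrt{mh}},\qquad \rho_1=\rho_{n,m}(1).
\]
By construction, $\ell^\beta\asymp\rho$, $x\asymp\min(1,\rho/\lambda)$ and $\lambda x\leq\rho$. Every term of $\rho_{n,m}(\lambda)/\lambda$ decreases in $\lambda$, so $x\gtrsim\rho_1$. The inequalities $1/(nm)\leq\rho_1^{\kappa+2}$ and $\Lambda/(nm^2)\leq\rho_1^{2\kappa}$ then give $\delta\lesssim\rho_1^2$. Since $\rho_1\lesssim n^{-c}$ for some $c>0$,
\begin{equation}\label{eq:scales}
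x\gtrsim\rho\geq n^{-1/2},\qquad \delta\lesssim x^2,\qquad \Lambda^a\delta\lesssim x\leq1\quad\text{for each fixed }a.
\end{equation}
Also $W^2\lesssim1+(\lambda/\rho)^\kappa/m$. Expanding the product in \eqref{eq:product} and using one term of \eqref{eq:rate} for each summand gives
\begin{equation}\label{eq:W}
W^2\Bigl(\frac1n+\frac\Lambda{nm\ell}\Bigr)\lesssim\rho^2.
\end{equation}
Lemma~\ref{lem:noise} applies with $b=h$ by \eqref{eq:scales}. It applies with $b=\ell$ because $\ell^\beta\gtrsim n^{-1/2}$ and $\ell\gtrsim(nm)^{-1/(2\beta+1)}$.

The weights can have norm of order $W\gg1$. The next lemma shows that this does not inflate the bias.

\begin{lemma}[Split-reading weights]\label{lem:weights}
There is an $\cA$-measurable $\Xi\geq1$ with $\E\Xi\lesssim1$ such that, with high probability:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|\wh k\|_n\lesssim W\Xi$ and $|\wh k|_\infty\lesssim x^{-1}\{1+\Lambda/(mh)\}\Xi$;
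\item $\|P_n\wh k(Y_T-\Pi^{I,b}Y_T)\|_\infty\lesssim b^\beta\Xi$ for $T\in\{0,1\}$, $b\in\{h,\ell\}$ and $I\in\{I_0,\ldots,I_3\}$;
\item $\|P_n\wh kY_0\|_\infty\lesssim x\Xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $A=U+\zeta$ and $B=U'+\xi$, where $U,U'$ are the conditional means given the units. By \eqref{eq:Pi}, $|U_i|_\infty\lesssim1$ and $|U_i-U_i'|_\infty\lesssim x$. For $|\theta|_1\leq1/x$, put
\[
f_\theta=(1-D)\theta^\top U,\qquad z_\theta=(1-D)\theta^\top\zeta,\qquad\text{so that}\quad k_\theta=D-f_\theta-z_\theta.
\]

\emph{Step 1: uniform noise bounds.}
Since $|v|_\infty\leq\sqrt n\|v\|_n$, \eqref{eq:bern} gives
\begin{equation}\label{eq:lin}
|P_nv\zeta|_\infty+|P_nv\xi|_\infty\lesssim\sqrt\Lambda\,\delta\|v\|_n
\end{equation}
for any list of $n^{O(1)}$ vectors determined by the units. Applying this to $(1-D)v$ and using \eqref{eq:scales}, we obtain for such a list
\begin{equation}\label{eq:z}
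\sup_\theta|P_nz_\theta v|\lesssim x^{-1}\sqrt\Lambda\,\delta\|v\|_n\lesssim\|v\|_n.
\end{equation}

To bound $P_nf_\theta\xi$ without losing a logarithm, we first remove a low-dimensional part of $f_\theta$. Let $q=\lceil\Lambda^{1/(2\gamma)}\rceil$. Let $V\subset\mathbb R^n$ be spanned by $1-D$ and $(1-D)Y_0(j/q)$, $0\leq j\leq q$, and let $\mathsf P$ be the orthogonal projection onto $V$. The linear interpolant of $Y_{i0}$ at these points has uniform error at most $Lq^{-\gamma}$. By linearity and boundedness of $\Pi$, each coordinate of $(1-D)U$, viewed as a vector in $\mathbb R^n$, is within $\|\cdot\|_n$-distance $C\Lambda^{-1/2}$ of $V$.

Apply \eqref{eq:lin} to the residuals of these coordinates from $V$ and to a $\|\cdot\|_n$-orthonormal basis of $V$. The coefficients of $\mathsf Pf_\theta$ in this basis have absolute sum at most $\sqrt{q+2}\,\|f_\theta\|_n$. The vector $f_\theta-\mathsf Pf_\theta$ is the combination of the residuals with coefficients $\theta$. Hence, uniformly in $\theta$,
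\begin{equation}\label{eq:f}
|P_nf_\theta\zeta|_\infty+|P_nf_\theta\xi|_\infty
\lesssim\sqrt{q\Lambda}\,\delta\|f_\theta\|_n+\delta/x
\lesssim x(1+\|f_\theta\|_n).
\end{equation}

Next apply \eqref{eq:bern} to $\xi$ with $v=(1-D)\zeta(s)$. By \eqref{eq:size},
\[
\max_{s,s'}|P_n(1-D)\zeta(s)\xi(s')|
\lesssim\frac{\sqrt{\Lambda/n}}{mh}+\frac{M_h\Lambda}{nmh}
=\frac{\sqrt{\Lambda/n}}{mh}(1+\Lambda\delta)\lesssim\delta.
\]
Thus $|P_nz_\theta\xi|_\infty\lesssim\delta/x\lesssim x$. Also $|P_nD\xi|_\infty\lesssim x$ by \eqref{eq:lin}. The term $P_nk_\theta(U'-U)$ is bounded by Cauchy--Schwarz for $D-f_\theta$ and by \eqref{eq:z} for $z_\theta$. Together with \eqref{eq:f}, these bounds give, uniformly in $\theta$,
\begin{equation}\label{eq:transfer}
|P_nk_\theta(B-U)|_\infty\lesssim x(1+\|f_\theta\|_n).
\end{equation}

\emph{Step 2: a feasible point with small imbalance.}
Let $\theta^*$ minimize $\|(1-D)\omega-f_\theta\|_n$ over $|\theta|_1\leq1/x$. Put $f^*=f_{\theta^*}$ and $G=P_n\{(1-D)\omega-f^*\}U$. The first-order condition is $\theta^\top G\leq\theta^{*\top}G$ for all feasible $\theta$. Maximizing the left side gives
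\[
x^{-1}|G|_\infty\leq P_n(\omega-f^*)f^*\leq c_0^{-2}.
\]
The middle term is therefore nonnegative, which implies $\|f^*\|_n\leq1/c_0$. Define
\[
\Xi=1+x^{-1}\bigl(|P_nk^\omega U|_\infty+|P_nz_{\theta^*}U|_\infty\bigr).
\]
Since $k_{\theta^*}=k^\omega+\{(1-D)\omega-f^*\}-z_{\theta^*}$, we have $|P_nk_{\theta^*}U|_\infty\lesssim x\Xi$.

For any $v$, \eqref{eq:Pi} gives $|P_nvU|_\infty\lesssim|P_nv|+\|P_nvY_0\|_\infty$. Thus $\E|P_nk^\omega U|_\infty\lesssim n^{-1/2}\lesssim x$ by \eqref{eq:max}. The vector $\theta^*$ does not depend on the readings. Given the units, the $z_{\theta^*,i}$ are therefore independent and centered, with variances at most $C/(x^2mh)$. A second use of \eqref{eq:max} gives $\E|P_nz_{\theta^*}U|_\infty\lesssim\delta/x\lesssim x$. Hence $\E\Xi\lesssim1$.

\emph{Step 3: the latent part of the fitted weights is bounded.}
Write $\wh f=f_{\wh\theta}$. Optimality in \eqref{eq:lp} and two applications of \eqref{eq:transfer} give
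\begin{equation}\label{eq:imb}
|P_nk_{\wh\theta}U|_\infty\lesssim x(\Xi+\|\wh f\|_n).
\end{equation}
Multiply the identity $\wh f=(1-D)\omega+k^\omega-k_{\wh\theta}-z_{\wh\theta}$ by $\wh\theta^\top U$ and average:
\[
\|\wh f\|_n^2=P_n\omega\wh f+\wh\theta^\top P_n(k^\omega-k_{\wh\theta})U-\wh\theta^\top P_n\wh f\zeta
\lesssim\Xi+\|\wh f\|_n.
\]
The inequality uses $|\wh\theta|_1\leq1/x$, \eqref{eq:f} and \eqref{eq:imb}. It follows that $\|\wh f\|_n\lesssim\Xi$ and $|P_nk_{\wh\theta}U|_\infty\lesssim x\Xi$. The first coordinate of $U$ is one, so the recentering in \eqref{eq:tauhat} is $O(x\Xi)$. Consequently,
\begin{equation}\label{eq:final}
\|\wh k+z_{\wh\theta}\|_n\lesssim\Xi,\qquad |P_n\wh kU|_\infty\lesssim x\Xi.
\end{equation}

\emph{Step 4: conclusions.}
Part (i) follows from \eqref{eq:size}, \eqref{eq:final} and $|\wh f|_\infty\lesssim1/x$. For (ii), put $R_i=Y_{iT}-\Pi^{I,b}Y_{iT}$, so that $\|R_i\|_\infty\lesssim b^\beta$. Cauchy--Schwarz gives $\|P_n(\wh k+z_{\wh\theta})R\|_\infty\lesssim b^\beta\Xi$. On each bin, $t\mapsto P_nz_{\wh\theta}R(t)$ is $\gamma$-H\"older with constant $n^{O(1)}$, by \eqref{eq:size}. Its supremum norm is thus within $1/n\lesssim b^\beta$ of its maximum modulus over a fixed set of $n^{O(1)}$ points. At those points \eqref{eq:z} gives the bound $Cb^\beta$, which proves (ii).

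Finally, the values of the piecewise polynomial $P_n\wh k\,\Pi^{I_1,h}Y_0$ on $\cS_h$ are coordinates of $P_n\wh kU$. Part (iii) follows from \eqref{eq:final} and (ii).
\end{proof}

\subsection*{Minimax upper bound}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
If $\rho>1$, the zero estimator has risk at most $2L$. Otherwise use \eqref{eq:decomp} with $k=\wh k$, on the event of Lemma~\ref{lem:weights}. This event is contained in the $\cA$-measurable event $\{\|\wh k\|_n\leq CW\Xi\}$. By \eqref{eq:resid} and \eqref{eq:W}, the first two terms contribute $O(W/\sqrt n)=O(\rho)$ in expectation. Since $P_n\wh k=0$, \eqref{eq:gap} and Lemma~\ref{lem:weights}(iii) bound the third term by $C\lambda x\Xi\leq C\rho\Xi$.

The fourth term consists of smoothing bias and reading noise. The bias is $O(\ell^\beta\Xi)=O(\rho\Xi)$ by Lemma~\ref{lem:weights}(ii). The noise comes from readings not used in $\wh k$. By \eqref{eq:bern} and Lemma~\ref{lem:weights}(i), with high probability it is at most a constant times
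\[
\Xi\,W\sqrt{\frac\Lambda{nm\ell}}+\frac\Xi x\Bigl(1+\frac\Lambda{mh}\Bigr)\frac\Lambda{nm\ell}.
\]
The first summand is $O(\rho\Xi)$ by \eqref{eq:W}. The second is absent in the grid design. In the random design, \eqref{eq:W} bounds it by $C\Xi(\rho^2/x+\Lambda x\rho^2)\lesssim\rho\Xi$, because $x\gtrsim\rho$ and $\rho\lesssim n^{-c}$. Taking expectations completes the proof.
\end{proof}

\subsection*{Minimax lower bound}
We use two testing bounds \citep[Theorems~2.2 and~2.5]{tsybakov}. Suppose the sample laws $P_0,\ldots,P_M$ have targets separated pairwise by at least $s$. The minimax risk is at least a universal multiple of $s$ if either $M=1$ and $\mathrm{KL}(P_1,P_0)\leq1$, or $M\geq2$ and $\max_j\mathrm{KL}(P_j,P_0)\leq(\log M)/10$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
In this proof no readings are discarded, and $h,\ell,x$ are defined anew. Take $N(0,\sigma^2)$ errors and $P(D=1)=1/2$. Fix a smooth $\psi$ supported in $(0,1)$ with $0\leq\psi\leq\psi(1/2)=1$. A \emph{bump of width} $b\leq1$ is a translate of $c_1b^\beta\psi(t/b)$. Choose $c_1$ so that any signed sum of bumps on disjoint intervals, plus a constant of modulus at most $c_1$, lies in $\cH^\beta(L)$.

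Denote the four terms of \eqref{eq:rate} by $T_1,\ldots,T_4$. When treating $T_r$, put $a=cT_r$ for a small constant $c$. For $r=2,4$, let $\psi_1,\ldots,\psi_M$ be bumps on disjoint intervals in $[1/2,1]$, of height $a$ and width $\ell=(a/c_1)^{1/\beta}$, where $M=\lfloor1/(2\ell)\rfloor$. Both $T_2$ and $T_4$ are bounded by a constant times a negative power of $n$. Hence $M\geq2$ and $\log M\geq c_2\Lambda$ for all small $c$, with $c_2$ independent of $c$.

\emph{Terms not involving $\lambda$.}
Set $Y_0=Y_1^0=0$. On the grid, $Y_1^1=0$ cannot be distinguished from a bump supported in $(0,1/(2m))$, which gives the bound $m^{-\beta}$. When treating $T_2$ and $T_4$ on the grid we may therefore assume $m\ell\geq1$, so that each bump covers at most $2m\ell$ grid points.

For $T_1$, let $Y_1^1$ be a random constant $\pm c_1$ with mean $0$ or $a$. The sample divergence is at most $Cna^2=Cc^2$. For $T_2$, compare $Y_1^1=0$ with $Y_1^1=\psi_j$. The divergences are at most $Cnm\ell a^2\leq Cc^\kappa\Lambda$. Both testing bounds apply for small $c$.

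\emph{A weakly measured confounder.}
For $r=3,4$ and $\lambda>0$, put $x=a/\lambda$ and $h=(x/c_1)^{1/\beta}$. If $h>1/2$, then $\lambda\lesssim T_r$. Substituting in the definition of $T_r$ gives $T_3\lesssim T_1$ or $T_4\lesssim T_2$, respectively. We may thus assume $h\leq1/2$.

Let $S$ be a random sign with $\E(S\mid D=0)=0$ and $\E(S\mid D=1)=b_0$. The constant $b_0>0$ is small enough that $\pi_0=(1+b_0S)/(2+b_0S)$ satisfies overlap. Set
\[
Y_0(t)=Y_1^1(t)=xS\psi(t/h).
\]
The hypotheses will differ only in $\Delta^0$. Treated records then have a common law, and $\tau_0=-\E(\Delta^0\mid D=1)$. Condition (A3) holds whenever $\E(\Delta^0\mid D,S)=Sg$ with $\|g\|_\infty\leq a$, because $S=Y_0(h/2)/x$.

Suppose a uniform sign is observed through $Z_j=Su_j+\varepsilon_j$ with fixed $u_j$, and put $\Sigma=\sum_ju_j^2/\sigma^2$. Its posterior mean is $\bar S=\tanh(\sum_ju_jZ_j/\sigma^2)$, so
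\begin{equation}\label{eq:tanh}
\E\bar S^2\leq\min(1,\Sigma+\Sigma^2)\leq2\Sigma.
\end{equation}
For our $S$, $\Sigma$ is at most $x^2/\sigma^2$ times the number of the unit's $2m$ readings in $(0,h)$. In either design that number has mean at most $4mh$.

\emph{The term $T_3$.}
Let $\Delta^0$ be the constant curve $c_1S'$, where $S'$ is a random sign. Under the null, $S'$ is uniform and independent of $(D,S)$. Under the alternative, $\E(S'\mid D,S)=aS/c_1$. The targets differ by $b_0a$.

Reveal $S'$ for each control, which can only increase the divergence. The likelihood ratio of a control record is then $1+aS'\bar S/c_1$, with $\bar S$ the null posterior mean of $S$. Using $\mathrm{KL}\leq\chi^2$ for each unit and \eqref{eq:tanh}, the sample divergence is at most
\[
Cna^2mhx^2\leq Cnm\,a^{\kappa+2}\lambda^{-\kappa}=Cc^{\kappa+2}.
\]

\emph{The term $T_4$.}
Let $\Delta^0=\sum_{l=1}^MS_l\psi_l$. Under the null, the $S_l$ are independent uniform signs, independent of $(D,S)$. Under alternative $j$, replace $S_j$ by $S$. The targets are $0$ and $-b_0\psi_j$, so they are separated by $b_0a$.

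For a control, the likelihood ratio of the signs is $1+SS_j$. Given the times, distinct signs affect disjoint sets of readings and are independent under the null. The likelihood ratio of the record is therefore $1+\bar S\bar S_j$, and the two posterior means are conditionally independent. By \eqref{eq:tanh}, the $\chi^2$ divergence is at most $4\E(\Sigma\Sigma_j)$, where $\Sigma_j$ is the signal-to-noise ratio for $S_j$. No reading lies in both supports, so
\[
\E(\Sigma\Sigma_j)\lesssim(mhx^2)(m\ell a^2)
\]
in both designs. The sample divergences are thus at most
\[
Cnm^2a^{2\kappa}\lambda^{-\kappa}=Cc^{2\kappa}\Lambda\leq(\log M)/10
\]
for small $c$. The largest of the lower bounds obtained is comparable to their sum.
\end{proof}

\subsection*{Root-$n$ threshold}
For the curve estimates of Section~\ref{sec:dense}, define
\[
r_n=\max_{T}\sup_s\|\wh Y_T(s)-Y_T(s)\|_n.
\]
By \eqref{eq:Pi} and \eqref{eq:size}, $r_n\lesssim m^{-1/\kappa}+n^{-1}$ with high probability, where $m$ is the original number of readings and $n^{-1}$ accounts for thinning. The Lipschitz property of $\cG$ and Cauchy--Schwarz give
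\begin{equation}\label{eq:plug}
\|P_nk(\wh F-F)\|_\infty+\|P_nk(\wh Y_1-\wh Y_0-\Delta Y)\|_\infty\leq3r_n\|k\|_n
\quad\text{for all }k\in\mathbb R^n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We have $T_2=O(n^{-1/2})$ exactly when $n^{1/(2\beta)}\Lambda=O(m)$, and $T_3=O(n^{-1/2})$ exactly when $(\lambda\sqrt n)^\kappa=O(m)$. The product of these two conditions gives $T_4=O(n^{-1/2})$, and the first gives $m^{-\beta}=O(n^{-1/2})$. This proves (i). With a constant covariate, the linear model is contained in the model for $\cG$, which proves necessity in (ii).

For sufficiency, work on the high-probability event where $r_n=O(n^{-1/2})$. Put $\Xi=1+\sqrt n\|P_nk^\omega F\|_\infty$, so that $\E\Xi=O(1)$ by \eqref{eq:max}. By \eqref{eq:plug}, $Q(\wt w)\leq Q(\omega)=O(\Xi^2)$. Hence $\|\wt k\|_n=O(\Xi)$ and, using \eqref{eq:plug} again, $\|P_n\wt kF\|_\infty=O(\Xi/\sqrt n)$. Equations \eqref{eq:gap}, \eqref{eq:resid} and \eqref{eq:plug} now bound every term of \eqref{eq:decomp} by $O(n^{-1/2})$ in expectation.
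\end{proof}

\subsection*{Continuous-domain limit}
\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Here $r_n=o_p(n^{-1/2})$. Put $v^*=\E\{(1-D)w^{*2}\}$. We first show that
\begin{equation}\label{eq:Q}
Q(\wt w)\leq v^*+o_p(1).
\end{equation}
The definition of $w^*$ gives $\E(k^*F)=0$ and $\E k^{*2}<\infty$. Thus $G_n=\sqrt nP_nk^*F$ is tight in $C(\cJ)$. Let $\mathcal E$ be the closure of the linear space
\[
\bigl\{\E[(1-D)uF]:u=u(X,Y_0)\text{ is bounded}\bigr\}.
\]
Every point in the support of the control law of $F$ belongs to $\mathcal E$, since it is a limit of conditional means over shrinking balls. By overlap, every $F_i$ lies in this support almost surely. Therefore $G_n\in\mathcal E$ almost surely.

Fix $\eta>0$. Tightness provides finitely many bounded functions $u_j$ such that, with probability at least $1-\eta$, $G_n$ is within $\eta$ of some $\E[(1-D)u_jF]$. For that $j$, take $w=w^*+u_j/\sqrt n$. Then
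\[
\sqrt nP_n[\{D-(1-D)w\}F]=G_n-P_n(1-D)u_jF
\]
has norm at most $\eta+o_p(1)$, and $\|(1-D)w\|_n^2=v^*+o_p(1)$. By \eqref{eq:plug}, $Q(w)\leq v^*+\eta^2+o_p(1)$ on this event. Since $\eta$ is arbitrary, \eqref{eq:Q} follows.

In particular, $\|\wt k\|_n=O_p(1)$ and $\|P_n\wt kF\|_\infty=o_p(1)$. For each finite linear combination $f$ of features, this gives
\[
P_n(1-D)\wt wf\to_p\E(Df)=\E\{(1-D)w^*f\}.
\]
Approximating $w^*$ by such $f$ and using Cauchy--Schwarz yields $P_n(1-D)\wt ww^*\to_pv^*$. Expanding the square, we obtain
\[
n\|P_n\wt k\wh F\|_\infty^2+\|\wt k-k^*\|_n^2=Q(\wt w)-v^*+o_p(1).
\]
By \eqref{eq:Q}, both terms on the left are $o_p(1)$.

The last two terms of \eqref{eq:decomp} are now $o_p(n^{-1/2})$ by \eqref{eq:gap} and \eqref{eq:plug}. By \eqref{eq:resid}, replacing $\wt k$ with $k^*$ in the second term costs $o_p(n^{-1/2})$. The sum $\sqrt nP_nk^*e$ satisfies the central limit theorem in $C[0,1]$. Finally, $\wh p\to_pp_0$, and truncation is inactive with probability tending to one because $\|\tau_0\|_\infty\leq2L$.
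\end{proof}

\subsection*{Simultaneous coverage}
\begin{proof}[Proof of Theorem~\ref{thm:band}]
Consider the empirical second moments of $(\wh F,\wh Y_1-\wh Y_0)$, with or without the factor $1-D$. By \eqref{eq:max} and the bound on $r_n$, they are uniformly within $O_p(n^{-1/2})$ of the corresponding population moments of $(F,\Delta Y)$. The least-squares criterion is therefore uniformly within $O_p(\Lambda^2/\sqrt n)$ of its population version.

Absorbing $a_t$ into the constant feature makes the measure in \eqref{eq:rep} feasible for large $n$. Hence $\int F\,d\wh\nu_t-\mu(t)$ has mean square $o_p(1)$ under the control law, uniformly over the grid. Overlap gives the same conclusion under the full law. The uniform bounds on second moments and on $r_n$ then give
\[
\max_t\Bigl\|\int\wh F\,d\wh\nu_t-\mu(t)\Bigr\|_n=o_p(1).
\]

Since $e_i\in\cH^\beta(6L)$, fitting $\wh e_i$ at most doubles the root mean squared residual error on the grid. The differences $\wh e_i-e_i$ are uniformly bounded and equicontinuous. Thus, for each $\eta>0$, the fraction of units with $\|\wh e_i-e_i\|_\infty>\eta$ is $o_p(1)$. As $k^{*2}$ is integrable,
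\[
d_n^2:=P_n\bigl(k^{*2}\|\wh e-e\|_\infty^2\bigr)=o_p(1).
\]
Write $\wt k\wh e-k^*e=(\wt k-k^*)\wh e+k^*(\wh e-e)$. Conditionally on the data, Dudley's bound gives
\[
\E_N\bigl\|\sqrt nP_nN(\wt k\wh e-k^*e)\bigr\|_\infty
\lesssim\|\wt k-k^*\|_n+d_n\sqrt{\log(2+\|k^*\|_n/d_n)}=o_p(1).
\]
The same decomposition and the law of large numbers in $C[0,1]$ show that $\wh\sigma_\phi^2$ converges uniformly in probability to $\E\phi^2$.

A Donsker class also satisfies the conditional central limit theorem with Gaussian multipliers \citep[Theorem~2.9.6]{vw}. The multiplier process therefore has, conditionally and in probability, the limit in Theorem~\ref{thm:clt}. Both studentized suprema converge to the supremum norm of the same nonzero centered Gaussian element of $C[0,1]$. This norm has a continuous distribution function \citep{tsirelson}. The conditional distribution functions thus converge uniformly in probability, and the coverage statement follows.
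\end{proof}

\end{document}
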